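# Universality of the loss and limits on the convergence rate in blind ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the Tikhonov-regularized amplitude loss of blind ptychography is known to find, in $O(\delta^{-2})$ iterations, a point whose gradient norm is at most $\delta$ and whose loss does not exceed that of the initial guess. We study how far this can be improved. We show that the loss is universal: with all circular shifts measured and suitably chosen small noise, it simulates any trigonometric polynomial through the phases of the window. As a consequence, the task above is PLS-complete for every fixed smoothing parameter and all fixed positive regularization parameters. Hence no algorithm solves it in time polynomial in the input length and $\log(1/\delta)$, unless all of PLS is solvable in polynomial time.

We also prove unconditional worst-case bounds in every sufficiently large fixed dimension, for bounded data and initial guesses. With positive smoothing, the smallest squared gradient norm within $T$ steps of gradient descent is of order exactly $T^{-2}$. No method that moves along segments inside the initial sublevel set does better than $T^{-8}$, whatever its directions and step sizes.

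**Keywords:** blind ptychography, gradient descent, lower bounds, critical points, PLS-completeness.

**MSC Codes:** 78A46, 90C26, 90C60, 68Q17.

## 1 Introduction

In ptychography, a window of light is moved across an object and a far-field diffraction pattern is recorded at each position. When the window has to be recovered together with the object, the problem is called blind. It is usually solved by iterations that reduce a nonconvex misfit, such as the extended Ptychographic Iterative Engine (ePIE) [20].

Guarantees that hold for arbitrary data and initial guesses concern critical points. They are available for a known window [22], and for alternating and splitting schemes in the blind case [6, 11, 12]. Melnyk [21] treated simultaneous updates of the object and the window. For the regularized amplitude loss, his gradient descent never increases the loss, and the smallest squared gradient norm among $T$ iterates is $O(T^{-1})$. He also asked whether larger step sizes can be used. The gap between such sublinear global bounds and linear local rates is discussed in the problem survey [2, Section 3.3].

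Existing lower bounds do not show that this gap is real. The oracle bounds of [5] use functions designed for the purpose and hidden from the algorithm, whereas the ptychographic loss is explicit and highly structured. Computing a Karush–Kuhn–Tucker point under box constraints is CLS-complete [9], even for polynomials of degree five [3] or two [10]. Without constraints, Hollender and Zampetakis [13] proved PLS-completeness for smooth functions given by a program. Their work is the closest to ours, and our hardness proof starts from it. More recent results concern second-order points [18] and approximate critical points of general functions [1]. Within phase retrieval, Huang and Xu [14] ruled out linearly convergent algorithms for a one-dimensional Fourier problem unless P = NP. Their result is about recovering a signal, which is a more demanding task than finding a critical point.

In this paper, we show that the ptychographic loss can simulate general smooth objectives. If the object is close to a single point scatterer, the data barely determine the phases of the window. Faint fringes in the diffraction patterns then create a landscape for these phases, and we prove that this landscape can be prescribed. It follows that the task solved by gradient descent in [21] is PLS-complete. The simplest case of the construction also gives unconditional lower bounds. For the smoothed loss in fixed dimension, we match one of them with an upper bound.

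Section 2 describes the model and the search problems. The results are stated in Section 3, with the unconditional bounds in Section 3.1. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

Vectors in $\mathbb C^d$ are indexed by $\mathbb Z_d$, $\|\cdot\|$ is the Euclidean norm, and $\omega=e^{2\pi i/d}$. For an array $a_{n,k}$ we write $\langle a_n\rangle=\frac1d\sum_k a_{n,k}$.

The smoothing parameter $\varepsilon\ge0$ and the regularization parameters $\alpha,\beta>0$ are fixed throughout. They are rational in all statements about computation. The letters $C,c$ denote positive absolute constants, and $C_0,c_0$ denote positive constants that depend only on $\varepsilon,\alpha,\beta$. Their values may change between occurrences. Logarithms are binary.

### 2.2 Mathematical model, loss and gradient descent

We use circular shifts and assume that all $d$ of them are measured. For an object $z$ and a window $v$, let
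$$\Psi_{n,k}(z,v)=\sum_{j\in\mathbb Z_d}z_jv_{n+j}\,\omega^{-jk},\qquad n,k\in\mathbb Z_d .$$
The index $n$ corresponds to the shift $r=-n$ in [21]. Data $y_{n,k}\ge0$ are *noiseless* if $y_{n,k}=|\Psi_{n,k}(x,w)|^2$ for some pair $(x,w)$. The loss at $p=(z,v)$ is
$$\mathcal J(p)=\sum_{n,k}\Big(\sqrt{|\Psi_{n,k}(z,v)|^2+\varepsilon}-\sqrt{y_{n,k}+\varepsilon}\Big)^2+\alpha\|z\|^2+\beta\|v\|^2 ,$$
and $\mathcal J^{\inf}$ is its infimum. The Wirtinger gradient $\nabla\mathcal J=(\nabla_z\mathcal J,\nabla_v\mathcal J)$ is one half of the real gradient. For $\varepsilon=0$, a summand with $\Psi_{n,k}=0$ contributes zero to it.

**Theorem 2.1** ([21, Theorem 3.2]). *Let $\mu(p)$ be the minimum of*
$$\Big(10d\|p\|^2+3d\|y/d\|_1^{1/2}+3\max\{\alpha,\beta\}\Big)^{-1}\quad\text{and}\quad\Big(\tfrac{15d}{4}\max\{\|\nabla_z\mathcal J(p)\|,\|\nabla_v\mathcal J(p)\|\}^2\Big)^{-1/3}.$$
*For $0\le\mu\le\mu(p)$ we have $\mathcal J(p-\mu\nabla\mathcal J(p))\le\mathcal J(p)-\mu\|\nabla\mathcal J(p)\|^2$. The iteration*
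$$p^{t+1}=p^t-\mu(p^t)\nabla\mathcal J(p^t)\tag{1}$$
*satisfies $\min_{t<T}\|\nabla\mathcal J(p^t)\|^2=O(T^{-1})$, with a constant bounded by a polynomial in $d$, $\|y\|_1$ and $\|p^0\|$.*

### 2.3 Search problems

The class PLS [16] consists of the search problems that reduce in polynomial time to the following one. Given circuits for a neighbor map and a cost on binary strings, find a string whose neighbor does not have a smaller cost. A problem is PLS-hard if this problem reduces to it, and PLS-complete if there are reductions in both directions.

The task solved by Theorem 2.1 is the following.

> **Critical.** Given $d$, rational data $y\ge0$, a rational initial guess $p^0$ and a rational $\delta\in(0,1)$, find a rational $p$ with $\mathcal J(p)\le\mathcal J(p^0)$ and $\|\nabla\mathcal J(p)\|\le\delta$.

Numbers are written in binary, and a complex number is called rational if its real and imaginary parts are. Some condition on the value is needed, because $p=0$ is always a critical point.

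We compare this task with a problem that has no structure beyond smoothness.

> **Periodic.** Let $f:\mathbb R^2\to[0,1]$ be $1$-periodic in both coordinates, with a $1$-Lipschitz gradient. We are given a power of two $N\ge16$ and a Boolean circuit of size $L\ge\log N$ that maps $a\in\mathbb Z_N^2$ to a dyadic number $\hat f(a)\in[0,1]$ with $|\hat f(a)-f(a/N)|\le N^{-2}$. Find $\xi\in\mathbb Q^2$ with $\|\nabla f(\xi)\|\le100/N$.

**Theorem 2.2** ([13, Lemma 2 and its proof]). *Periodic is PLS-hard.*

The hard function in [13] is a bounded periodic function on the plane that has a Lipschitz gradient and can be evaluated in polynomial time. Every point where its gradient is below a given threshold yields a solution of the PLS-complete problem Iter. The form above follows by rescaling the argument and the values and choosing $N$ large, with $\log N$ polynomial.

## 3 Our contribution

A trigonometric polynomial in $D$ variables with $M$ terms is a function
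$$\Phi(\xi)=\operatorname{Re}\sum_{k\in\mathcal K}a_ke^{2\pi i\,k\cdot\xi},\qquad \xi\in\mathbb R^D,\quad \mathcal K\subset\mathbb Z^D,\quad|\mathcal K|=M .$$
It has *height at most* $H\ge2$ if $\sum_k|a_k|\le H$ and $\|k\|_1\le H$ for all $k\in\mathcal K$. Our first result embeds any such function in the ptychographic loss.

**Theorem 3.1** (Universality). *Fix $\varepsilon\ge0$ and $\alpha,\beta>0$. Let $\Phi$ have rational coefficients and height at most $H$, let $\xi^0\in\mathbb Q^D$, and let $\sigma\in(0,1)$ be rational. One can compute in polynomial time an instance $(d,y,p^0,\delta)$ of Critical with the following properties.*

1. *$d\le C_0(DM\log H)^C$, $\ \delta^{-1}\le C_0(dH/\sigma)^C$, and $\|p^0\|\le C_0d$.*
2. *The entries of $y$ lie in $[0,2]$ and differ from noiseless data by at most $\sigma$. Moreover, $\mathcal J(p^0)\le\mathcal J^{\inf}+\sigma$.*
3. *From every solution of the instance one can compute in polynomial time a point $\xi$ with $\Phi(\xi)\le\Phi(\xi^0)+\sigma$ and $\|\nabla\Phi(\xi)\|\le\sigma$.*

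The dimension depends on the height only through $\log H$, so exponentially large frequencies are allowed. The third claim covers every solution, including saddle points and points far from $p^0$. These two features lead to an exact classification.

**Theorem 3.2.** *For all fixed $\varepsilon\ge0$ and $\alpha,\beta>0$, Critical is PLS-complete. More precisely, an instance of Periodic reduces to an instance of Critical with*
$$0\le y_{n,k}\le2,\qquad\|p^0\|\le C_0d,\qquad d\le C_0L^C,\qquad\delta^{-1}\le C_0(LN)^C .$$

On these instances the constant in Theorem 2.1 is polynomial in $d$, so the hardness comes from the accuracy alone. Consider any method whose iterates satisfy $\mathcal J(p^t)\le\mathcal J(p^0)$ and can be computed in time polynomial in $t$ and the input length. Unless all of PLS is solvable in polynomial time, the method cannot satisfy
$$\min_{t\le T}\|\nabla\mathcal J(p^t)\|\le\operatorname{poly}(d)\,e^{-T/\operatorname{poly}(d)}$$
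on these instances. This applies to any step size rule, preconditioner or use of higher derivatives. It holds although the scan is complete and the initial loss is nearly optimal.

The bound on $\delta^{-1}$ gives more. An algorithm for Critical with running time $\operatorname{poly}(\text{input length})\,\delta^{-a}$ solves Periodic in time $\operatorname{poly}(L)\,N^{Ca}$. Thus, if general smooth optimization in the plane requires some positive power of the inverse accuracy, so does blind ptychography.

### 3.1 Unconditional bounds and larger step sizes

In fixed dimension we obtain lower bounds without any complexity assumption. The first class of methods satisfies the sufficient decrease condition
$$\mathcal J(p^{t+1})\le\mathcal J(p^t)-\tfrac12\min\{\alpha,\beta\}\,\|p^{t+1}-p^t\|^2 .\tag{2}$$
Gradient descent (1) belongs to it, since $\mu(p)\le1/(3\max\{\alpha,\beta\})$.

The methods with larger steps in [21, Section 3.1] belong to it as well. The block updates $z_+$ and $v_+$ of [21, Theorem 3.5] reduce the loss by at least $\alpha\|z_+-z\|^2$ and $\beta\|v_+-v\|^2$, respectively. The joint update of [21, Theorem 3.6] lies on the segment between $(z_+,v)$ and $(z,v_+)$ and is at least as good as both endpoints.

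The second class allows arbitrary directions and step sizes, subject only to
$$\mathcal J(p^{t+1})\le\mathcal J(p^0)\quad\text{and}\quad\mathcal J\big(\tfrac12(p^t+p^{t+1})\big)\le\mathcal J(p^0).\tag{3}$$
It contains every method that moves along segments inside the initial sublevel set. Lower bounds for such paths were studied by Jarre [15] for Nesterov's Chebyshev–Rosenbrock function.

**Theorem 3.3.** *Fix $\varepsilon\ge0$ and $\alpha,\beta>0$. Let $d$ and $R$ be sufficiently large in terms of these parameters, and call $(y,p^0)$ admissible if $y\in[0,2]^{d\times d}$ and $\|p^0\|\le R$. There are $c_1,C_1>0$, depending only on $\varepsilon,\alpha,\beta,d,R$, such that the following holds for every $T\ge1$.*

1. *For some admissible $(y,p^0)$, every sequence satisfying (2) has $\min_{t<T}\|\nabla\mathcal J(p^t)\|^2\ge c_1T^{-2}$.*
2. *For some admissible $(y,p^0)$, every sequence satisfying (3) has $\min_{t<T}\|\nabla\mathcal J(p^t)\|^2\ge c_1T^{-8}$.*
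3. *If $\varepsilon>0$, then for all admissible $(y,p^0)$ gradient descent (1) has $\min_{t<T}\|\nabla\mathcal J(p^t)\|^2\le C_1T^{-2}$.*

For the smoothed loss in fixed dimension, the exponent in Theorem 2.1 therefore improves from $1$ to $2$ and no further. The larger steps of [21] cannot improve on this exponent. We have no polynomial bound on $C_1$ in terms of $d$, so the third claim does not replace Theorem 2.1.

## 4 Proofs

Section 4.1 realizes a special family of functions of the window phases inside $\mathcal J$. Section 4.2 shows that this family simulates all trigonometric polynomials, and Section 4.3 shows that trigonometric polynomials simulate circuits. Section 4.4 proves the unconditional bounds and depends only on Section 4.1.

### 4.1 The loss near a point scatterer

Let $\Theta\in\mathbb R^{K\times K}$ have rows and columns numbered from $0$. For $I=(r,r',l,l')$ with $r\ne r'$ and $l\ne l'$, define the additive *minor*
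$$[\Theta]_I=\Theta_{r,l}-\Theta_{r,l'}-\Theta_{r',l}+\Theta_{r',l'} .$$
A *minor sum of size $K$* is a function
$$W(\Theta)=\sum_{I\in\mathcal I}\operatorname{Re}\big(c_Ie^{i[\Theta]_I}\big),\qquad|c_I|\le1,$$
where no two members of $\mathcal I$ have the same ordered pair $(l,l')$.

In this subsection, $O(a)$ denotes a quantity bounded by $C_0d^Ca$. The assumption $\eta\le c_0d^{-C}$ below is taken strong enough to make each of the finitely many $O(\eta)$ terms as small as needed.

**Proposition 4.1.** *Let $W$ be a minor sum of size $K\ge2$, let $\Theta^0\in\mathbb R^{K\times K}$, and put $m=K^2+1$. Let $d\ge C_0K^6$ and $0<\eta\le c_0d^{-C}$. There are rational data $y\in[0,2]^{d\times d}$ within $O(\eta)$ of noiseless data, a rational $p^0$ with $\mathcal J(p^0)-\mathcal J^{\inf}=O(\eta^2)$, and a map $p\mapsto\Theta(p)$ on $\Omega=\{p:\mathcal J(p)\le\mathcal J(p^0)\}$ such that, for all $p=(z,v)\in\Omega$,*

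- *(a) $\alpha\|z\|^2+\beta\|v\|^2=2\sqrt{\alpha\beta m}+O(\eta)$;*
- *(b) $W(\Theta(p))\le W(\Theta^0)+O(\eta)$;*
- *(c) $\|\nabla W(\Theta(p))\|=O(\eta^{-2}\|\nabla\mathcal J(p)\|+\eta)$;*
- *(d) $\Theta(p)=\Theta^0+O(\|p-p^0\|+\eta)$ modulo $2\pi$.*

*If $c_I$, $\Theta^0/2\pi$ and $\eta$ are rational, then $y$ and $p^0$ can be computed in time polynomial in $d$ and the input length. The matrix $\Theta(p)$ can be approximated modulo $2\pi$ in polynomial time.*

The substitution $(z,v)\mapsto((\alpha/\beta)^{1/4}z,(\beta/\alpha)^{1/4}v)$ replaces both regularization parameters by $\sqrt{\alpha\beta}$. It changes distances and gradient norms by bounded factors. We therefore assume $\alpha=\beta$ in the analysis, and round $p^0$ in the original variables.

The following three isometries then preserve every $|\Psi_{n,k}|$, and hence $\mathcal J$:

- multiplication of $z$ by a unimodular number;
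- a common translation of $z$ and $v$;
- the exchange $(z_j,v_j)\mapsto(\overline{v_{-j}},\overline{z_{-j}})$, which turns $\Psi_{n,k}$ into $\omega^{nk}\overline{\Psi_{n,k}}$.

We call their compositions *symmetries*.

**The support of the window.** For $0\le r<K$ let $\nu_r=r+2Kr^2<2K^3$. The sum $\nu_r+\nu_{r'}$ determines $r+r'$ and $r^2+r'^2$, and so it determines $\{r,r'\}$. Put
$$n(r,l)=\nu_r+4K^3\nu_l<8K^6,\qquad\mathcal G=\{n(r,l):0\le r,l<K\},\qquad n_*=16K^6,\qquad\mathcal B=\mathcal G\cup\{n_*\}.$$
Then $|\mathcal B|=m$, and $n(r,l)+n(r',l')$ determines $\{r,r'\}$ and $\{l,l'\}$. For $d>32K^6$, two sums of two elements of $\mathcal B$ are congruent modulo $d$ only if they are equal. Also, a sum of two elements of $\mathcal G$ is smaller than $n_*$. This gives three properties in $\mathbb Z_d$.

- **(P1)** If $n-j,\ n,\ n+j\in\mathcal B$, then $j=0$.
- **(P2)** If $b,b'\in\mathcal G$, then $b+b'-n_*\notin\mathcal B$.
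- **(P3)** The lags $j_I=4K^3(\nu_l-\nu_{l'})$, $I\in\mathcal I$, are nonzero and distinct.

**The data.** Let
$$\tau=\frac{\alpha}{d\sqrt m},\qquad s_0=\sqrt{1+\varepsilon},\qquad\kappa=\frac{1+\tau}{s_0^2},\qquad\kappa'=\begin{cases}1+\tau,&\varepsilon=0,\\ \tau,&\varepsilon>0.\end{cases}$$
Since $d\ge C_0$, we may assume $\tau(1+2\sqrt\varepsilon)^2\le\frac14$. In particular, $\tau\le\kappa$. For $j\ne0$ put
$$N_j=|\{n\in\mathcal B:n+j\in\mathcal B\}|,\qquad A_j=\tfrac12\kappa N_j+\kappa'(m-N_j).$$
The numbers $\tau^{-1}$, $A_j$ and $A_j^{-1}$ are all $O(1)$.

For each $I=(r,r',l,l')\in\mathcal I$ and $j=j_I$, define
$$g_{n(r,l'),\,j}=\frac{2\sqrt{A_j}}{\kappa},\qquad g_{n(r',l'),\,j}=-c_I\,\frac{2\sqrt{A_j}}{\kappa}.\tag{4}$$
All other $g_{n,j}$ are zero. Note that $g_{n,j}\neq0$ implies $n,n+j\in\mathcal B$.

We set $y_{n,k}=0$ for $n\notin\mathcal B$. For $n\in\mathcal B$ we define $y_{n,k}$ by
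$$\sqrt{y_{n,k}+\varepsilon}=(1+\tau)\,a_{n,k},\qquad a_{n,k}=s_0+\frac{e_{n,k}}{s_0},\qquad e_{n,k}=\eta\operatorname{Re}\sum_jg_{n,j}\omega^{-jk}+O(\eta^2),\tag{5}$$
where the last term is a rounding error that makes $y_{n,k}$ rational.

For $n\in\mathcal B$ this gives $y_{n,k}=Y+O(\eta)$, with $Y=(1+\tau)^2(1+\varepsilon)-\varepsilon\in[1,\frac{25}{16}]$. Hence $y\in[0,2]^{d\times d}$, and $y$ is within $O(\eta)$ of the noiseless data of $x=\mathbb 1_{\{0\}}$ and $w=\sqrt Y\,\mathbb 1_{\mathcal B}$.

**An identity for the loss.** Write $s_{n,k}=(|\Psi_{n,k}|^2+\varepsilon)^{1/2}$. By Parseval's identity,
$$P_n:=\langle|\Psi_n|^2\rangle=\sum_j|z_j|^2|v_{n+j}|^2,\qquad E:=\sum_nP_n=\|z\|^2\|v\|^2 .$$
Let $E_{\mathcal B}=\sum_{n\in\mathcal B}P_n$. We use
$$(s-(1+\tau)a)^2=(1+\tau)(s-a)^2-\tau s^2+\tau(1+\tau)a^2,$$
together with $\sum_{n\in\mathcal B}\langle s_n^2\rangle=E_{\mathcal B}+m\varepsilon$ and $\|z\|^2+\|v\|^2=(\|z\|-\|v\|)^2+2\sqrt E$. They show that $\mathcal J/d$ differs by a constant independent of $p$ from
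$$\begin{aligned}\mathcal F={}&(1+\tau)\sum_{n\in\mathcal B}\langle(s_n-a_n)^2\rangle-\tau\big(\sqrt{E_{\mathcal B}}-\sqrt m\big)^2+\sum_{n\notin\mathcal B}\langle(s_n-\sqrt\varepsilon)^2\rangle\\&+2\tau\sqrt m\,\big(\sqrt E-\sqrt{E_{\mathcal B}}\big)+\tau\sqrt m\,(\|z\|-\|v\|)^2 .\end{aligned}\tag{6}$$

We will study $\mathcal F$ in the coordinates
$$z=m^{1/4}e^{t}(\mathbb 1_{\{0\}}+u),\qquad v=m^{-1/4}e^{-t}q,\qquad q_n=(1+\rho_n)e^{i\theta_n}\ \text{ for }n\in\mathcal B .\tag{7}$$
Here $t,\rho_n,\theta_n$ are real and $u_0=0$. We collect $\zeta=(t,(\rho_n)_{n\in\mathcal B},(q_n)_{n\notin\mathcal B})$ and put $\Theta_{r,l}=\theta_{n(r,l)}$. The first lemma says that these coordinates describe every point of low loss.

**Lemma 4.2.** *We have $\mathcal F\ge-O(\eta^2)$ everywhere. If $\mathcal F(p)\le O(\eta^2)$, then after a symmetry $p$ has the form (7) with $\zeta,u=O(\eta)$.*

*Proof.* Let $S=\sum_{n\in\mathcal B}\langle(s_n-s_0)^2\rangle$. We have $|\Psi|^2-1=s^2-s_0^2$ and $s+s_0\le(1+2\sqrt\varepsilon)(|\Psi|+1)$. With the reverse triangle inequality, this yields
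$$\big(\sqrt{E_{\mathcal B}}-\sqrt m\big)^2\le\sum_{n\in\mathcal B}\langle(|\Psi_n|-1)^2\rangle\le(1+2\sqrt\varepsilon)^2S .$$
Since $(s-a)^2\ge\frac12(s-s_0)^2-(a-s_0)^2$, identity (6) gives
$$\mathcal F\ge\tfrac14S+2\tau\sqrt m\,\big(\sqrt E-\sqrt{E_{\mathcal B}}\big)+\tau\sqrt m\,(\|z\|-\|v\|)^2-O(\eta^2).$$
The first three terms are nonnegative, which proves the first claim. If $\mathcal F\le O(\eta^2)$, each of them is $O(\eta^2)$, and therefore
$$P_n=1+O(\eta)\ \ (n\in\mathcal B),\qquad P_n=O(\eta^2)\ \ (n\notin\mathcal B),\qquad\|z\|,\|v\|=m^{1/4}+O(\eta).\tag{8}$$

Some term of $P_{n_*}$ is at least $1/(2d)$. After a translation it is $|z_0v_{n_*}|^2$, so $1/|z_0|$ and $1/|v_{n_*}|$ are $O(1)$.

In general, $|z_jv_i|^2$ is a term of $P_{i-j}$. Pairing with $z_0$ shows that $v_i=O(\eta)$ for $i\notin\mathcal B$. Pairing with $v_{n_*}$ shows that $z_j=O(\eta)$ for $j\notin n_*-\mathcal B$. By (P2),
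$$z_{n_*-b}\,v_{b'}=O(\eta)\qquad\text{for all }b,b'\in\mathcal G .\tag{9}$$

Fix $b_0\in\mathcal G$. The bounds just obtained reduce $P_{b_0}=1+O(\eta)$ to
$$|z_0v_{b_0}|^2+|z_{n_*-b_0}v_{n_*}|^2=1+O(\eta).$$
If the first term is at least $\frac13$, then (9) with $b'=b_0$ shows that $z_j=O(\eta)$ for all $j\ne0$. Otherwise the second term is at least $\frac13$, and (9) with $b=b_0$ shows that $v_i=O(\eta)$ for all $i\ne n_*$. In that case we apply the exchange and a translation.

In both cases we now have $z_j=O(\eta)$ for $j\ne0$, and we may take $z_0>0$. Then (8) gives $z_0=m^{1/4}+O(\eta)$ and $P_n=|z_0v_n|^2+O(\eta^2)$. The claim follows with $q_n=z_0v_n$. ∎

The bright pixel $z_0$ acts like the reference wave in holography: to leading order, the diffraction patterns depend linearly on $u$. The next lemma shows that fitting $u$ to the fringes in (5) leaves the function $W$.

**Lemma 4.3.** *For all $\theta$ and all $\zeta,u=O(\eta)$, the function $\mathcal F$ is smooth and*
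$$\mathcal F=F_0+Q(\zeta)+\sum_{j\ne0}A_j|u_j-u_j^*(\theta)|^2+2\eta^2W(\Theta)+\mathcal E .\tag{10}$$
*Here $F_0=O(\eta^2)$ is a constant, $Q$ is a nonnegative quadratic form with $O(1)$ coefficients that does not depend on $\theta$, and*
$$u^*,\ \partial_\theta u^*=O(\eta),\qquad\mathcal E,\ \partial_\theta\mathcal E=O(\eta^3),\qquad\partial_u\mathcal E=O(\eta^2).$$

*Proof.* Regard $\mathcal F$ as a function of $(\theta,\zeta,u,e)$. In the coordinates (7),
$$\Psi_{n,k}=q_n+\sum_{j\ne0}u_jq_{n+j}\omega^{-jk}.$$
In the region considered, $|\Psi_{n,k}|\ge\frac12$ for $n\in\mathcal B$, and $E,E_{\mathcal B},\|z\|,\|v\|\ge1$. For $n\notin\mathcal B$, the summand $(s_{n,k}-\sqrt\varepsilon)^2$ equals $|\Psi_{n,k}|^2$ if $\varepsilon=0$. If $\varepsilon>0$, it is smooth and vanishes to fourth order in $\Psi_{n,k}$. Hence $\mathcal F$ is smooth, and its derivatives of order at most four are $O(1)$.

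For fixed $\theta$ we expand at $(\zeta,u,e)=0$. Let $\mathcal L_n=\{j\ne0:n+j\in\mathcal B\}$ and $\bar\rho=\frac1m\sum_{n\in\mathcal B}\rho_n$. Up to terms of second order,
$$s_0(s_{n,k}-a_{n,k})\approx\ell_{n,k}:=\rho_n+\operatorname{Re}\sum_{j\in\mathcal L_n}u_je^{i(\theta_{n+j}-\theta_n)}\omega^{-jk}-e_{n,k}\qquad(n\in\mathcal B),$$
$$\sqrt{E_{\mathcal B}}-\sqrt m\approx\sqrt m\,\bar\rho,\qquad\|z\|-\|v\|\approx m^{1/4}(2t-\bar\rho).$$
Up to terms of third order, the third and fourth terms of (6) add up to $\kappa'(E-E_{\mathcal B})$, and
$$E-E_{\mathcal B}\approx\sum_{n\notin\mathcal B}|q_n|^2+\sum_{j\ne0}(m-N_j)|u_j|^2 .$$
The Taylor polynomial of $\mathcal F$ of degree two is therefore
$$\kappa\sum_{n\in\mathcal B}\langle\ell_n^2\rangle-\tau m\bar\rho^2+\kappa'\sum_{n\notin\mathcal B}|q_n|^2+\kappa'\sum_{j\ne0}(m-N_j)|u_j|^2+\tau m(2t-\bar\rho)^2 .\tag{11}$$
Taylor's theorem, applied to $\mathcal F$, $\partial_\theta\mathcal F$ and $\partial_u\mathcal F$, shows that the remainder obeys the three bounds claimed for $\mathcal E$. Dropping the rounding error in (5) changes (11) by a term with the same bounds. We put both into $\mathcal E$.

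By (P1), $j+j'\ne0$ for all $j,j'\in\mathcal L_n$ and $n\in\mathcal B$. Orthogonality of the characters then gives
$$\langle\ell_n^2\rangle=\rho_n^2+\tfrac12\sum_{j\in\mathcal L_n}\big|u_je^{i(\theta_{n+j}-\theta_n)}-\eta g_{n,j}\big|^2 .$$
The terms of (11) that involve $\zeta$ form
$$Q(\zeta)=\kappa\sum_{n\in\mathcal B}\rho_n^2-\tau m\bar\rho^2+\kappa'\sum_{n\notin\mathcal B}|q_n|^2+\tau m(2t-\bar\rho)^2 .$$
This is nonnegative, because $m\bar\rho^2\le\sum\rho_n^2$ and $\tau\le\kappa$.

Put $h_j=\sum_ng_{n,j}e^{-i(\theta_{n+j}-\theta_n)}$ and $u_j^*=\kappa\eta h_j/(2A_j)$. The terms that involve $u_j$ are
$$A_j|u_j|^2-\kappa\eta\operatorname{Re}(u_j\overline{h_j})=A_j|u_j-u_j^*|^2-A_j|u_j^*|^2 .$$
If $j$ is not one of the lags $j_I$, then $u_j^*=0$. For $j=j_I$, (P3) and (4) give
$$-A_j|u_j^*|^2=-\eta^2\big|1-c_Ie^{i[\Theta]_I}\big|^2=2\eta^2\operatorname{Re}\big(c_Ie^{i[\Theta]_I}\big)-\eta^2(1+|c_I|^2).$$
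Summing over $j$ and collecting the constants in $F_0$ proves (10). ∎

*Proof of Proposition 4.1.* Let $\theta^0_{n(r,l)}=\Theta^0_{r,l}$ and $\theta^0_{n_*}=0$. Take the point (7) with $\theta=\theta^0$, $\zeta=0$ and $u=u^*(\theta^0)$. Let $p^0$ be a rational point within $O(\eta^2)$ of it, with $z_0>0$. By (10),
$$\mathcal F(p^0)=F_0+2\eta^2W(\Theta^0)+O(\eta^3)=O(\eta^2).$$
Lemma 4.2 now gives $\mathcal J(p^0)-\mathcal J^{\inf}=O(\eta^2)$. It also applies to every $p\in\Omega$, and (8) proves (a).

The symmetry in Lemma 4.2 can be read off from $p$. Exactly one entry of $(z,v)$ has modulus $m^{1/4}+O(\eta)$, while all others have modulus at most $m^{-1/4}+O(\eta)$. We apply the exchange if this entry belongs to $v$, translate it to position $0$, and make it positive by a phase factor on $z$. Let $\Theta(p)$ be the resulting matrix of phases. By (10),
$$\mathcal F(p)\ge F_0+2\eta^2W(\Theta(p))-O(\eta^3),$$
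and comparison with $\mathcal F(p^0)$ proves (b).

Let $\Gamma=\|\nabla\mathcal J(p)\|$. Symmetries preserve $\Gamma$, and the chart (7) has derivative $O(1)$. Hence $\partial_u\mathcal F$ and $\partial_\theta\mathcal F$ are $O(\Gamma)$. Differentiating (10) in $u$ gives $u-u^*=O(\Gamma+\eta^2)$. Differentiating it in $\theta$ then gives
$$2\eta^2\nabla W(\Theta(p))=O\big(\Gamma+\eta\|u-u^*\|+\eta^3\big)=O(\Gamma+\eta^3),$$
which is (c).

If $\|p-p^0\|\le c_0d^{-C}$, the largest entry of $p$ is $z_0$. Then $\Theta(p)$ consists of arguments of entries of $v$ with modulus close to $m^{-1/4}$, and (d) follows. For larger $\|p-p^0\|$, claim (d) is trivial.

All the quantities used are given by elementary functions, so the statements about computation follow. ∎

### 4.2 From minors to trigonometric polynomials

We now use minors of large weight to carry out integer arithmetic on phases, and minors of small weight to carry the objective.

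**Lemma 4.4.** *Let $\Phi,\xi^0,\sigma$ be as in Theorem 3.1. One can compute in polynomial time a minor sum $W$ of size $K\le CDM\log H$, a matrix $\Theta^0\in2\pi\mathbb Q^{K\times K}$ and a linear map $\Theta\mapsto\xi$ with the following property. If*
$$W(\Theta)\le W(\Theta^0)+\sigma'\quad\text{and}\quad\|\nabla W(\Theta)\|\le\sigma',\qquad\text{where }\sigma'=\frac{c\,\sigma^3}{KH^8},$$
*then $\Phi(\xi)\le\Phi(\xi^0)+\sigma/2$ and $\|\nabla\Phi(\xi)\|\le\sigma/2$.*

*Proof.* We may drop the constant term of $\Phi$.

**A list of frequencies.** We build a list of vectors in $\mathbb Z^D$. It starts with $k_0=0$ and the unit vectors $k_1,\dots,k_D$. Each later vector comes from a *step*
$$k_s=k_a-k_b,\qquad1\le a<s,\quad0\le b<s,\quad a\ne b .$$
Two steps produce a second zero vector, namely $k_{D+1}=k_1-k_0$ and $k_{D+2}=k_{D+1}-k_1$. After that, a negation takes one step, and an addition or a doubling takes two.

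By repeated doubling we form the multiples of the unit vectors by $\pm2^i$, for $2^i\le H$. We then obtain each $k\in\mathcal K$ by adding these according to the binary expansions of its entries. The list has length at most $CDM\log H$, and all its vectors have $\ell_1$-norm at most $H$.

**The minor sum.** Row $s$ of $\Theta$ corresponds to $k_s$. Put
$$X_{r,l}=\Theta_{r,l}-\Theta_{r,0}-\Theta_{0,l}+\Theta_{0,0},\qquad\lambda_r=X_{r,1},\qquad\xi=\tfrac1{2\pi}(\lambda_1,\dots,\lambda_D).$$
For each step we take a new column $l\ge2$ and introduce four *constraint minors*, omitting the first if $b=0$:

| index $I$ | value $[\Theta]_I$ |
|---|---|
| $(b,0,l,0)$ | $X_{b,l}$ |
| $(a,b,l,1)$ | $X_{a,l}-X_{b,l}-\lambda_a+\lambda_b$ |
| $(a,s,0,l)$ | $X_{s,l}-X_{a,l}$ |
| $(s,0,1,l)$ | $\lambda_s-X_{s,l}$ |

Their sum is $\lambda_s-\lambda_a+\lambda_b$.

For each $k=k_s\in\mathcal K$ we take another new column $l$. We introduce the constraint minor $(s,0,1,l)$ and the *objective minor* $(s,0,l,0)$, whose value we call $Z_k$. The sum of these two minors is $\lambda_s$.

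No ordered pair of columns is used twice. After padding $\Theta$ to a square matrix, we thus obtain a minor sum
$$W(\Theta)=-\sum_{\text{constraints }I}\cos[\Theta]_I+\gamma\,\widetilde\Phi(\Theta),\qquad\widetilde\Phi(\Theta)=\operatorname{Re}\sum_{k\in\mathcal K}a_ke^{iZ_k}.$$
Here $\gamma$ is a small constant multiple of $\sigma^2H^{-7}$. We choose the constant in $\sigma'$ so that $\sigma'\le\gamma\sigma/(8\pi KH)$.

**The lift.** Define a linear map $\Lambda:\mathbb R^D\to\mathbb R^{K\times K}$ as follows. The matrix $\Lambda\xi'$ has the value $2\pi k_s\cdot\xi'$ at these positions:

- $(s,1)$, for every $s$ in the list;
- $(a,l)$ and $(s,l)$, if $l$ is the column of the step $k_s=k_a-k_b$;
- $(s,l)$, if $l$ is the column of the frequency $k_s\in\mathcal K$.

All other entries are zero. On $\Lambda\xi'$, every constraint minor vanishes and $Z_k=2\pi k\cdot\xi'$. Also $\|\Lambda\|\le2\pi KH$. We set $\Theta^0=\Lambda\xi^0$.

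**Estimates.** The assumption on $W(\Theta)$ reads
$$\sum_{\text{constraints }I}(1-\cos[\Theta]_I)+\gamma\widetilde\Phi(\Theta)\le\gamma\Phi(\xi^0)+\sigma' .\tag{12}$$
Since $|\Phi|,|\widetilde\Phi|\le H$, the sum is at most $3\gamma H$. Hence each relation $\lambda_s=\lambda_a-\lambda_b$ and each relation $Z_{k_s}=\lambda_s$ holds modulo $2\pi$, with error at most $\vartheta=C\sqrt{\gamma H}$.

Consider the error in $\lambda_s\equiv2\pi k_s\cdot\xi$. It is zero for $s\le D$. The error of a negation or an addition is at most the sum of the errors of its arguments plus $4\vartheta$. The error for $\pm2^i$ times a unit vector is therefore at most $C2^i\vartheta$. Consequently $Z_k\equiv2\pi k\cdot\xi$, with error at most $CH\vartheta$.

The constraint minors are constant along the range of $\Lambda$, so
$$\Lambda^{T}\nabla W(\Theta)=\gamma\sum_{k\in\mathcal K}\operatorname{Re}\big(ia_ke^{iZ_k}\big)\,2\pi k .$$
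It follows that
$$|\widetilde\Phi(\Theta)-\Phi(\xi)|+\big\|\gamma^{-1}\Lambda^T\nabla W(\Theta)-\nabla\Phi(\xi)\big\|\le CH^3\vartheta\le\sigma/4,$$
by the choice of $\gamma$. The bound on $\Phi(\xi)$ now follows from (12). The bound on $\nabla\Phi(\xi)$ follows from $\gamma^{-1}\|\Lambda\|\sigma'\le\sigma/4$. ∎

*Proof of Theorem 3.1.* Apply Proposition 4.1 to $W$ and $\Theta^0$ from Lemma 4.4, with $d=\lceil C_0K^6\rceil$, $\eta=c_0d^{-C}\sigma'$ and $\delta=\eta^3$. The first two claims follow directly, with (a) giving the bound on $\|p^0\|$.

For a solution $p$, properties (b) and (c) show that $\Theta(p)$ satisfies the assumptions of Lemma 4.4. The first two derivatives of $\Phi$ are bounded by $CH^3$. Computing $\xi$ modulo $1$ to accuracy $c\sigma H^{-3}$ therefore gives the third claim. ∎

### 4.3 PLS-completeness

The next lemma uses three known devices. Gates are simulated by penalty terms, as in [3, 10, 19]. The grid is split into finitely many well-separated classes, as in [10]. Binary digits are read from the least significant one upwards, as in Kitaev's phase estimation [17].

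In addition, we switch the gates on one after another by nested cutoffs. This prevents errors from growing with the depth of the circuit, and it keeps $\sigma^{-1}$ polynomial in $N$ and $L$.

**Lemma 4.5.** *From an instance of Periodic one can compute in polynomial time a trigonometric polynomial $\Phi(\xi,t)$, $\xi\in\mathbb R^2$, with rational coefficients, and a rational point $(\xi^0,t^0)$, with the following properties. The polynomial has at most $CL$ variables, at most $CL^C$ terms and height at most $(LN)^C$. With $\sigma=c(LN)^{-2}$, the conditions*
$$\Phi(\xi,t)\le\Phi(\xi^0,t^0)+\sigma,\qquad\|\nabla\Phi(\xi,t)\|\le\sigma$$
*imply $\|\nabla f(\xi)\|\le100/N$.*

*Proof.* **Profiles.** Let $q\ge3$ be an integer to be chosen later. Let $\varphi$ be the convolution of the uniform density on $[-\frac14,\frac14]$ with $q$ copies of the uniform density on $[-\frac1{4q},\frac1{4q}]$. This is an even probability density on $[-\frac12,\frac12]$, bounded by $2$. Put $\varphi_w(s)=\varphi(s/w)/w$ for $0<w\le1$.

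A *profile of width $w$* is a function $h*\varphi_w$, where $h$ is a $1$-periodic interval indicator or hat function with values in $[0,1]$. Its derivative is bounded by $C/w$. Its $k$-th Fourier coefficient is an explicit product of sinc factors and a phase, of modulus at most $(2q/(\pi w|k|))^q$. Truncating the Fourier series at degree $\lceil2q/w\rceil$ therefore causes an error of at most
$$C(q/w)^22^{-q}\tag{13}$$
in the $C^1$-norm.

**Interpolation.** Let $S$ be the convolution of $\max\{1-|s|,0\}$ with $\varphi$. Then $S$ is continuously differentiable, $0\le S\le1$, $|S'|\le1$, and $S(s)=0$ for $|s|\ge\frac32$. Its integer translates reproduce affine functions, because those of the hat function do and $\varphi$ is even. Define
$$\tilde f(\xi)=\sum_{a\in\mathbb Z^2}\hat f(a)\,S(N\xi_1-a_1)\,S(N\xi_2-a_2).$$
At most nine terms contribute at a given $\xi$. For each of them, $\hat f(a)$ differs by at most $\frac{13}4N^{-2}$ from the value at $a/N$ of the tangent plane of $f$ at $\xi$. Hence
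$$\|\nabla\tilde f(\xi)-\nabla f(\xi)\|\le9\cdot\tfrac{13}4N^{-2}\cdot\sqrt2N\le50/N .\tag{14}$$

For $b\in\{0,\dots,7\}^2$, let $\Delta_b(\xi)$ be the $\ell_\infty$-distance from $N\xi$ to $b+8\mathbb Z^2$, and let
$$S_b(\xi)=\sum_{a\in b+8\mathbb Z^2}S(N\xi_1-a_1)\,S(N\xi_2-a_2).$$
This is a product of two profiles in the variables $(N\xi_i-b_i)/8$. It vanishes together with its gradient when $\Delta_b\ge\frac32$.

**Digits.** Write $N=2^{\ell+3}$. Suppose that $\Delta_b(\xi)\le2$, and let $a\in b+8\mathbb Z^2$ be the point nearest to $N\xi$. Write $a_1\equiv b_1+8\sum_{i<\ell}g_i2^i$ modulo $N$, with $g_i\in\{0,1\}$, and put $g_{-1}=0$.

The number $\psi_i=2^{\ell-1-i}(\xi_1-b_1/N)$ is within $2^{-i-3}$ of $\sum_{h\le i}g_h2^{h-i-1}$ modulo $1$. Hence
$$\psi_i-\tfrac14g_{i-1}\in\tfrac12g_i+\big[-\tfrac18,\tfrac14\big]\pmod1 .$$
Let $V$ be the profile of width $\frac18$ made from the indicator of $[\frac5{16},\frac{13}{16}]$. It equals $0$ on $[-\frac18,\frac14]$ and $1$ on $[\frac38,\frac34]$. Therefore
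$$g_i=(1-g_{i-1})\,V(\psi_i)+g_{i-1}\,V(\psi_i-\tfrac14).\tag{15}$$
The digits of $a_2$ are obtained in the same way.

For each $b$ we form a list of gates. It begins with the $2\ell$ digit gates (15). It continues with NAND gates $1-gg'$, in topological order, that compute the binary digits of $\hat f(a)$. After multiplying $L$ by a constant and padding, each list has $L$ gates.

**The objective.** Let $R_j=2-j/(2L)$. For $1\le j\le L$, choose a product $\chi_{b,j}(\xi)$ of two profiles of width $1/(16L)$ in the variables $(N\xi_i-b_i)/8$, such that
$$\chi_{b,j}=1\ \text{ if }\Delta_b\le R_j,\qquad\chi_{b,j}=0\ \text{ if }\Delta_b\ge R_{j-1}.$$

Each gate receives a variable $t_{b,j}$. Let $U$ be the profile of width $\frac1{16}$ made from the indicator of $[\frac14,\frac34]$. It equals $0$ near every $s$ with $\cos2\pi s\ge\frac14$, and it equals $1$ near every $s$ with $\cos2\pi s\le-\frac14$.

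Let $G_{b,j}(\xi,t)\in[0,1]$ be $\chi_{b,j}(\xi)$ times the formula of gate $j$, in which the output of each earlier gate $i$ is replaced by $U(t_{b,i})$. Then $\|\nabla_\xi G_{b,j}\|\le CLN$. Let $Y_b(t)\ge0$ be the binary sum that represents $\hat f(a)$, with the same replacement. Define
$$r_{b,j}=\cos2\pi t_{b,j}+G_{b,j}-\tfrac12,\qquad\Phi_0(\xi,t)=\sum_{b,j}r_{b,j}^2+\tfrac1{32}\sum_bS_b(\xi)\,Y_b(t).$$

Take $\xi^0=0$. Each $\Delta_b(0)$ is an integer, so for each $b$ the cutoffs are either all $0$ or all $1$. We can thus choose $t^0_{b,j}\in\{\frac16,\frac13\}$ successively so that every $r_{b,j}$ vanishes. This gives $\Phi_0(\xi^0,t^0)=\tilde f(0)/32\le\frac1{32}$.

**Critical points of $\Phi_0$.** Suppose that $\Phi_0(\xi,t)\le\frac1{16}$ and $\|\nabla\Phi_0(\xi,t)\|\le2\sigma$. Then $|r_{b,j}|\le\frac14$, and so $|\cos2\pi t_{b,j}|\le\frac34$. For each gate there are two cases.

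- Suppose $\Delta_b(\xi)<R_j$. Then $\chi_{b,i}(\xi)=1$ for all $i\le j$. By induction on $i\le j$, the number $G_{b,i}$ is the correct Boolean value of gate $i$. The bound on $r_{b,i}$ then shows that $U$ equals this value near $t_{b,i}$. In particular, $U'(t_{b,j})=0$.
- Suppose $\Delta_b(\xi)\ge R_j$. Then $S_b(\xi)=0$ and $\chi_{b,i}(\xi)=0$ for all $i>j$. Every occurrence of $U(t_{b,j})$ is multiplied by zero.

In both cases,
$$\partial\Phi_0/\partial t_{b,j}=-4\pi\,r_{b,j}\sin2\pi t_{b,j},$$
and therefore $|r_{b,j}|\le\sigma$.

The first case also shows that $Y_b(t)=\hat f(a)$ whenever $\Delta_b(\xi)<\frac32=R_L$. Hence
$$\nabla_\xi\Phi_0=2\sum_{b,j}r_{b,j}\nabla_\xi G_{b,j}+\tfrac1{32}\nabla\tilde f(\xi).$$
This gives $\|\nabla\tilde f(\xi)\|\le CL^2N\sigma\le50/N$, if the constant in $\sigma$ is small. With (14) we get $\|\nabla f(\xi)\|\le100/N$.

**Truncation.** After the squares are expanded, $\Phi_0$ is a sum of at most $CL$ products with bounded coefficients and at most eight factors each. Every factor is a cosine or a profile of width at least $1/(16L)$. Its argument is an affine function of one variable, with integer slope at most $N$.

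Take $q=\lceil C\log(LN)\rceil$, truncate each profile as in (13), multiply out, and round the coefficients. We obtain a trigonometric polynomial $\Phi$ whose values and gradient are within $\sigma$ of those of $\Phi_0$. It has at most $CL(qL)^8\le CL^C$ terms, with bounded coefficients and frequencies of $\ell_1$-norm at most $CqLN$.

The conditions of the lemma imply $\Phi_0(\xi,t)\le\frac1{32}+3\sigma\le\frac1{16}$ and $\|\nabla\Phi_0(\xi,t)\|\le2\sigma$, which completes the proof. ∎

*Proof of Theorem 3.2.* Lemma 4.5 followed by Theorem 3.1 is a reduction from Periodic with the stated bounds. Hardness then follows from Theorem 2.2.

For membership in PLS we round gradient descent, as in [9, 13]. Below, "poly" means polynomial in the input length.

At rational points, $\mathcal J$ and $\nabla\mathcal J$ can be approximated in time polynomial in the required number of digits. For $\varepsilon=0$ this requires deciding whether $\Psi_{n,k}=0$. After clearing denominators, $\Psi_{n,k}$ is an algebraic integer of degree at most $4d$ whose conjugates are bounded by $2^{\rm poly}$. It is therefore either zero or at least $2^{-\rm poly}$ in modulus.

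The set $\{\mathcal J\le\mathcal J(p^0)\}$ and its unit neighborhood lie in a ball of radius $2^{\rm poly}$. On this ball, $\|\nabla\mathcal J\|$ and the Lipschitz constant of $\mathcal J$ are at most $2^{\rm poly}$. Hence a fixed step size $\mu=2^{-\rm poly}$ satisfies $\mu\le\mu(p)$ there.

Let $\Delta=\mu\delta^2/16$, and let $\hat{\mathcal J}$ be a computable approximation of $\mathcal J$ with error at most $\Delta/2$. Fix a sufficiently fine grid of mesh $2^{-\rm poly}$ in the ball. The feasible points are $p^0$ and the grid points with $\hat{\mathcal J}(p)\le\hat{\mathcal J}(p^0)-\Delta$. All of them satisfy $\mathcal J(p)\le\mathcal J(p^0)$. Their cost is $\hat{\mathcal J}$. Infeasible strings receive a larger cost and the neighbor $p^0$.

At a feasible $p$, estimate $\|\nabla\mathcal J(p)\|$ to within $\delta/4$.

- If the estimate is at most $3\delta/4$, then $p$ solves Critical, and we make $p$ its own neighbor.
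- Otherwise $\|\nabla\mathcal J(p)\|\ge\delta/2$, and by Theorem 2.1 a gradient step reduces $\mathcal J$ by at least $4\Delta$. After rounding to the grid, $\mathcal J$ has decreased by at least $3\Delta$ and $\hat{\mathcal J}$ by at least $2\Delta$. The rounded point is feasible, and we make it the neighbor of $p$.

Every local optimum thus solves Critical. ∎

### 4.4 Bounds in fixed dimension

In this subsection all constants may depend on $\varepsilon,\alpha,\beta,d$ and $R$.

*Proof of Theorem 3.3.* **Lower bounds.** Apply Proposition 4.1 with $K=2$, $W(\Theta)=\cos[\Theta]_{(1,0,1,0)}$ and $[\Theta^0]_{(1,0,1,0)}=\pi/2$. By (a), the pair $(y,p^0)$ is admissible for all small $\eta$.

By (d), there is an $r_0>0$, independent of $\eta$, such that $\|\nabla W(\Theta(p))\|\ge1$ for all $p\in\Omega$ with $\|p-p^0\|\le r_0$. For small $\eta$, property (c) then gives
$$\|\nabla\mathcal J(p)\|\ge c\eta^2\qquad\text{for all }p\in\Omega\text{ with }\|p-p^0\|\le r_0 .\tag{16}$$

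A sequence satisfying (2) stays in $\Omega$. By the Cauchy–Schwarz inequality, for $t<T$,
$$\|p^t-p^0\|^2\le T\sum_{s<t}\|p^{s+1}-p^s\|^2\le CT\big(\mathcal J(p^0)-\mathcal J^{\inf}\big)\le CT\eta^2 .$$
If $\eta$ is a small multiple of $T^{-1/2}$, then (16) applies to all these iterates. This proves the first claim.

For a sequence satisfying (3), we use the norm $\|p\|_*^2=\alpha\|z\|^2+\beta\|v\|^2$. The points $p^t$, $p^{t+1}$ and their midpoint lie in $\Omega$. By (a) and the parallelogram law,
$$\|p^{t+1}-p^t\|_*^2=2\|p^t\|_*^2+2\|p^{t+1}\|_*^2-4\big\|\tfrac12(p^t+p^{t+1})\big\|_*^2\le C\eta .$$
Hence $\|p^t-p^0\|\le CT\sqrt\eta$ for $t<T$. If $\eta$ is a small multiple of $T^{-2}$, then (16) proves the second claim.

**Upper bound.** We use the talweg argument of [4, 7], uniformly in $y$. For admissible $(y,p^0)$, the value $\mathcal J(p^0)$ is bounded, so all iterates lie in a fixed closed ball $\mathcal D$. Since $\varepsilon>0$, the gradient is bounded and Lipschitz on $\mathcal D$, uniformly in $y$. The step size $\mu(p)$ lies between two positive constants there.

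For $s$ in the interval $\mathcal J(\mathcal D)$, let $g_y(s)$ be the minimum of $\|\nabla\mathcal J\|$ on $\{p\in\mathcal D:\mathcal J(p)=s\}$. The function $(y,p)\mapsto\mathcal J(p)$ is semialgebraic. We use two standard facts [8, Chapters 3, 6 and 7]:

- a semialgebraic family of nonempty sets has a semialgebraic selection;
- in a semialgebraic family of functions of one variable, the domain of each function splits into a uniformly bounded number of points and intervals, on each of which the function is $C^1$ and monotone.

They provide minimizers $\pi_y(s)\in\mathcal D$ such that $\pi_y$ is piecewise $C^1$ and $\int\|\pi_y'(s)\|\,ds\le C$, with $C$ independent of $y$. Differentiating $\mathcal J(\pi_y(s))=s$ gives $1\le2g_y(s)\|\pi_y'(s)\|$ for all but finitely many $s$. Therefore
$$\int_{\mathcal J(\mathcal D)}\frac{ds}{g_y(s)}\le C .\tag{17}$$

Let $\Gamma_t=\|\nabla\mathcal J(p^t)\|$. By Theorem 2.1, the interval $[\mathcal J(p^{t+1}),\mathcal J(p^t)]$ has length at least $c\Gamma_t^2$. Each of its values is attained on the segment from $p^t$ to $p^{t+1}$, where $\|\nabla\mathcal J\|\le C\Gamma_t$. The interval thus contributes at least $c\Gamma_t$ to (17).

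These intervals have disjoint interiors, so $\sum_t\Gamma_t\le C$. It follows that $\min_{t<T}\Gamma_t\le C/T$, which is the third claim. ∎

## 5 Conclusions

The regularized amplitude loss of blind ptychography can simulate any trigonometric polynomial, and finding an approximate critical point no worse than a given initial guess is PLS-complete. A global linear rate with polynomial constants is therefore impossible for efficiently computable descent methods, unless all of PLS is solvable in polynomial time. For the smoothed loss in a sufficiently large fixed dimension, with bounded data and initial guesses, the worst-case rate of gradient descent is exactly $T^{-2}$.

These are worst-case results. The instances have a nearly point-like object, a sparse window, designed noise and a prescribed initial guess. We do not know whether hardness persists for exactly noiseless data. The results do not cover outputs whose loss exceeds the initial loss, which stochastic methods such as ePIE may produce. We have also not determined whether $T^{-1}$ is the best rate attainable with constants polynomial in $d$.
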